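# The Price of Ignoring Arrival Order in High-Dimensional Bandit Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso, the minimax concave penalized (MCP) estimator and the debiased Lasso treat a bandit log as an unordered set of rows. We determine what this costs for every estimator that sees neither the order nor the policy. The model has two decisions, $d$ independent sign covariates, an $s$-sparse linear reward and Gaussian noise of variance $\sigma^2$. The policy is unknown, and its assignment probabilities stay within $\delta\le 1/4$ of $1/2$.

For $n\gtrsim s^2\log d$, the weakest signal at which such an estimator can have the oracle property under all these policies is of order $\sigma(\sqrt{\log d}+\delta\sqrt s)/\sqrt n$. For $n\gtrsim(s\log d)^2$ and $d\ge s^3$, the minimax error for one coefficient is of order $\sigma(1+\delta\sqrt{s\log d})/\sqrt n$. Both lower bounds need only one policy update. The second comes from a policy that makes pure noise, once shuffled, nearly indistinguishable from an i.i.d. sample with a large effect. We also bound the one-coefficient error when coarse time stamps are kept.

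## 1. Introduction

A hospital that personalizes treatments, or a platform that personalizes advertisements, accumulates a log of covariates, decisions and rewards. Its analysts then want to know which covariates matter and how much. For i.i.d. rows, both questions have standard answers. MCP matches the oracle estimator, which knows the significant covariates, at signal strength of order $\sigma\sqrt{\log d/n}$ (Zhang [2010]). In sufficiently sparse models, the debiased Lasso estimates one coefficient at rate $\sigma/\sqrt n$ (Zhang & Zhang [2014]).

Wang, Wei and Yao [2018] brought MCP to bandit data. Their analysis builds on the idea that a constant fraction of i.i.d. rows inside an adaptive sample preserves the i.i.d. guarantees. We show that this idea fails for the oracle property at the i.i.d. signal strength, and that no other penalty can repair it.

The obstacle is shared by all *order-blind* methods, which use the rows but not their order or the policy. These include penalized least squares, best subset selection, the debiased Lasso, cross-fitting over random folds and Bayesian regression. In the two-decision model of §3, where $\delta$ measures how far the policy may depart from a fair coin, we prove three results.

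1. **Selection.** If $n\gtrsim s^2\log d$, the order-blind signal threshold for the oracle property is of order $\sigma(\sqrt{\log d}+\delta\sqrt s)/\sqrt n$.
2. **One coefficient.** If $n\gtrsim(s\log d)^2$ and $d\ge s^3$, the order-blind minimax error is of order $\sigma(1+\delta\sqrt{s\log d})/\sqrt n$. For fixed $\delta>0$, one coefficient is as hard to estimate as the whole vector.
3. **Coarse time stamps.** Suppose in addition that $\log d\le s$ and that $\delta>0$ is fixed. Root-$n$ accuracy then requires at least of order $\log s/\log\log s$ time windows, and $\lceil\log_2 s\rceil$ windows suffice.

These are worst-case statements over policies. The policies in the lower bounds are built to mislead the analyst. We do not claim that they earn high rewards or are efficiently computable.

## 2. Literature Review

This work relates first to sparse bandits. Bastani & Bayati [2020] prove a Lasso oracle inequality for adaptive samples that contain an i.i.d. subsample. Wang et al. [2018] use MCP, computed by a 2-step weighted Lasso (2sWL), with a minimum signal of order $s\sqrt{\log d/n}$. Ariu et al. [2022] and Liu & Song [2025] obtain sharper regret bounds with refitted Lasso estimators. Our subject is what can be learned from the log, rather than regret.

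The second stream is inference from adaptive data. Asymptotic normality holds under stability conditions (Lai & Wei [1982], Shen et al. [2026]), or after corrections that use the order or the propensities (Deshpande et al. [2018], Duan et al. [2024]). Closest to us, Deshpande et al. [2023] show numerically that the usual debiased Lasso is biased after a two-batch experiment, and they propose an order-dependent remedy. Theorem 2 shows that, in our model, no order-blind remedy exists.

The known lower bounds for a single linear functional (Khamaru et al. [2021], Lattimore [2023]; see also Lin et al. [2023]) allow unrestricted adaptivity and apply to all estimators. Ours have a different source. The designs are well conditioned, every decision is randomized, and about half of the rows are i.i.d., so the ordered problem is easy. This resembles the failure of likelihood-based methods found by Robins & Ritov [1997].

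Several tools are borrowed. The second-moment calculations follow Ingster et al. [2010] and Cai & Guo [2017]. Simulating a planted model by posterior sampling is the likelihood encoder of information theory (Song et al. [2016]). Our upper bounds adapt multi-stage convex relaxation (Zhang [2013], Fan et al. [2018]) and online debiasing (Deshpande et al. [2018, 2023]). The lower bounds are the main contribution.

## 3. Model Settings

At time $t=1,\dots,n$, a user arrives with covariates $x_t$, drawn independently and uniformly from $\{-1,1\}^d$. The decision-maker chooses $a_t\in\{0,1\}$ and observes

$$y_t=a_t\,x_t^T\beta+\epsilon_t,$$

where $\epsilon_t\sim N(0,\sigma^2)$ is independent of $x_t$, $a_t$ and the past. The support $S$ of $\beta$ has at most $s$ elements, and $\beta_{\min}=\min_{j\in S}|\beta_j|$. We assume $2\le s\le d$ and $d\ge4$, and place no norm bound on $\beta$.

A policy chooses $a_t=1$ with probability $p_t(x_t)$. The function $p_t$ may depend on the past and on private randomness. The policy is **$\delta$-balanced** if $|p_t-1/2|\le\delta$ always, where $0\le\delta\le1/4$.

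An estimator is **order-blind** if it is a possibly randomized function of the multiset $\{(x_t,a_t,y_t)\}$. An **$L$-window estimator** fixes a partition of time into $L$ intervals and sees the multiset of each interval. Estimators know $n,d,s,\sigma,\delta$. They know neither the policy nor the values $p_t(x_t)$.

On a window of $m$ periods, a **one-update policy** draws $\tau\sim\mathrm{Bin}(m,1/2)$ and uses a fair coin for the first $\tau$ periods. We call these rows *early*. The policy then selects a function $\eta$ with $|\eta|\le\delta$ and uses $p_t=1/2+\eta$ for the remaining, *late*, rows.

Let $X$ have rows $a_tx_t^T$. The oracle estimator $\hat\beta_O$ is least squares restricted to $S$. We write $x(j)$ for the $j$th coordinate of $x$, $D_u$ for the diagonal matrix with diagonal $u$, and $\|\cdot\|$ for the Euclidean or operator norm. Also, $\|A\|_{2\to p}=\max_{\|u\|=1}\|Au\|_p$. The letters $c,C$ denote positive universal constants that may change between appearances.

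## 4. Limits of Order-Blind Estimation

### 4.1 The Oracle Property

The multi-step weighted Lasso starts from $\hat\beta^{[0]}=0$ and iterates

$$\hat\beta^{[m+1]}\in\arg\min_{u}\ \frac1n\|y-Xu\|^2+\sum_{j=1}^d\Big(\lambda-\frac{|\hat\beta^{[m]}_j|}{32}\Big)_+|u_j|. \tag{1}$$

The weights are MCP derivatives, so the first two steps form a 2sWL procedure.

**Theorem 1.** *Let $\theta_*=\sigma(\sqrt{\log d}+\delta\sqrt s)/\sqrt n$.*

*(a) Let $n\ge s^2$. For every order-blind $\hat S$, there are a $\delta$-balanced one-update policy and an $s$-sparse $\beta$ with $\beta_{\min}\ge c\theta_*$ such that $\mathbb P(\hat S\ne S)\ge1/3$.*

*(b) Let $n\ge Cs^2\log d$, $\lambda=C\theta_*$ and $\beta_{\min}\ge41\lambda$. Under every $\delta$-balanced policy, with probability at least $1-d^{-3}$, iteration (1) returns $\hat\beta_O$ after $\lfloor\log_4s\rfloor+2$ steps, and $\hat\beta_O$ has support $S$.*

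Under a one-update policy, the first $\lfloor n/3\rfloor$ rows are early except with probability $e^{-n/18}$. Part (b) with $\delta=0$, applied to those rows, recovers $S$ at signal strength $C\sigma\sqrt{\log d/n}$. Thus, when $\delta^2s\gg\log d$, keeping only the first third of such a log beats every order-blind use of all of it in the worst case.

Stronger signals do not remove the need for a larger penalty.

**Corollary 1.** *Let $n\ge Cs^2\log d$ and $0\le\lambda<c\sigma\delta\sqrt{s/n}$. For every $\beta$ with support $\{2,\dots,s\}$, some $\delta$-balanced one-update policy has the following property. With probability at least $1/3$, $\hat\beta_O$ solves no weighted Lasso problem with the loss in (1) and weights in $[0,\lambda]$.*

The proof of Proposition 1 in Wang et al. [2018] bounds the score at $\hat\beta_O$ as if the design were fixed, and their proof of Proposition 3 reuses that result for non-i.i.d. rows. By Corollary 1, this step cannot hold in general at $\lambda\asymp\sigma\sqrt{\log d/n}$ once $\delta^2s\gg\log d$. We make no claim about their regret bound.

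### 4.2 Estimating One Coefficient

Put $k=s\log d$ and

$$\theta_L=c\,\sigma\delta\sqrt{\frac kn}\,\Big(\frac{c\,\delta}{\sqrt{\log k}}\Big)^{L-1}.$$

Call an experiment *nonadaptive* if each window uses one $\delta$-balanced assignment rule, fixed in advance. For $L=1$ its rows are i.i.d.

**Theorem 2.** *Let $d\ge s^3$, $n\ge k^2$, $\delta>0$ and $1\le L<s$. Fix any $L$ windows. There are a number $\theta\ge\theta_L$ and a $\delta$-balanced policy, one-update on each window, with the following property. When $\beta=0$, the law of the $L$ multisets is within total variation distance $0.05$ of a mixture of nonadaptive experiments, each having an $s$-sparse parameter with first coefficient $\theta$.*

For example, take $L=1$ and an order-blind test with power $0.95$ against all these i.i.d. experiments. After one policy update, it rejects pure noise with probability at least $0.9$.

Let $\mathcal R_L$ be the infimum of all $\varepsilon$ for which some $L$-window estimator satisfies $\mathbb P(|\hat\beta_1-\beta_1|\le\varepsilon)\ge0.9$ for every $s$-sparse $\beta$ and every $\delta$-balanced policy.

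**Theorem 3.** *Let $d\ge s^3$, $n\ge Ck^2$ and $1\le L<s$. Then*

$$c\Big(\frac{\sigma}{\sqrt n}+\theta_L\Big)\le\mathcal R_L\le\frac{C\sigma}{\sqrt n}\Big(1+(2\delta)^L\sqrt k\Big).$$

*In particular, $\mathcal R_1\asymp\sigma(1+\delta\sqrt{s\log d})/\sqrt n$.*

In this range, order-blind root-$n$ estimation is possible exactly when $\delta\sqrt{s\log d}=O(1)$. It is not enough that $\delta\to0$. The third claim in §1 follows because $s\le k\le s^2$ when $\log d\le s$.

## 5. Key Steps of the Analysis

### 5.1 What Shuffling Does

Let $B_t$ indicate that row $t$ is early. Suppose that $\eta$ is drawn before the window begins. After a uniform shuffle of the window, the triples $(B_t,x_t,a_t)$ are i.i.d. given $\eta$, with

$$\mathbb P(a=1\mid x)=\frac{1+\eta(x)}2,\qquad \pi(x):=\mathbb P(B=1\mid x,a=1)=\frac1{2(1+\eta(x))}. \tag{2}$$

A mean $\psi(x)$ carried only by early rows therefore appears as $\pi(x)\psi(x)$. We choose $\psi$ to be a pattern that the policy can find in pure noise. We then choose $\eta$ so that $\pi\psi$ is linear, with a large first coefficient.

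The first lemma is standard. Part (a) turns such a planted model into a policy.

**Lemma 1.** *(a) Let $R$ be a law of $(V,D)$ with $D$-marginal $R_D$. If $D\sim P$ and then $V\sim R(\cdot\mid D)$, the law of $(V,D)$ is within $\mathrm{TV}(P,R_D)$ of $R$.*

*(b) If $\psi,\psi'$ are i.i.d. random vectors and $\Sigma\succ0$, then*
$$1+\chi^2\big(\mathbb E N(\mu+\psi,\Sigma),\,N(\mu,\Sigma)\big)=\mathbb E\exp(\psi^T\Sigma^{-1}\psi').$$

For Theorem 1, the policy's choice also reduces the conditional variance of the noise in $s-1$ directions, so the rows are dependent. The next lemma shows that shuffling still replaces the labels by their means.

**Lemma 2.** *Let $A\in\mathbb R^{n\times q}$, let $m\in\mathbb R^q$ satisfy $\|m\|^2\le q$, and let $\Pi$ be an orthogonal projection. For $u\in[0,1]^n$ put*
$$N_u=N\big(D_uAm,\ I-D_uA\Pi A^TD_u\big).$$
*Let $B_t\sim\mathrm{Bernoulli}(\pi_t)$ be independent, and let $\kappa=\|A\|_{2\to4}^2$. If $\|A\|\le1/8$ and $q\kappa\le c$, then $\chi^2(\mathbb EN_B,N_\pi)\le Cq^2\kappa^2$.*

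The third lemma will show that the nonlinear part of the planted pattern is undetectable.

**Lemma 3.** *Let $f,g$ be bounded, with four bounded continuous derivatives. Suppose $g$ is even and has mean zero under $N(0,1)$. Put $F(w)=f(w_0)g(w_1)g(w_2)$. Let $W\in\mathbb R^{r\times3}$ have i.i.d. standard normal entries, let $z$ be uniform on $\{-1,1\}^r$, and set $K(W)=\mathbb E_zF(W^Tz/\sqrt r)$. Then $\mathbb E\exp(c_1r|K(W)|)\le C_1$, where $c_1,C_1>0$ depend only on $f,g$.*

### 5.2 Design Bounds for Non-i.i.d. Samples

Put $\hat\Sigma=\frac2nX^TX$, $\xi=\frac2nX^T\epsilon$ and $\nu=C_2\sqrt{\log d/n}$, where $C_2$ is a large universal constant.

**Lemma 4.** *Let $n\ge Cs^2\log d$. Under every $\delta$-balanced policy, the following hold with probability at least $1-d^{-3}$.*

*(i) $\hat\Sigma=I+E+E'$, where $\|E\|\le2\delta$ and $\max_{j,l}|E'_{jl}|\le\nu\le1/(200s)$. Hence*
$$h^T\hat\Sigma h\ge\|h\|^2/4\quad\text{whenever }\|h\|_1^2\le50s\|h\|^2. \tag{3}$$

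*(ii) $\|\xi\|_\infty\le\sigma\nu$ and $\|\xi_S\|\le C\sigma\sqrt{(s+\log d)/n}$.*

*(iii) The Lasso $\tilde\beta$ with penalty $2\sigma\nu$ satisfies $\|\tilde\beta-\beta\|\le12\sigma\nu\sqrt s$ and $\|\tilde\beta-\beta\|_1\le48\sigma\nu s$.*

## 6. Conclusion

The order of a bandit log does not enter the likelihood for $\beta$. Yet in this model, with the policy unknown and $\delta$ fixed, discarding it can cost a polynomial factor in the sparsity. The rates at smaller sample sizes remain open. So does the gap in Theorem 3, which is a factor of order $\sqrt{\log k}$ for each window after the first.

---

Below we use standard net, concentration and Chevet inequalities (Vershynin [2018]). We also use $\mathrm{TV}\le H\le\sqrt{\chi^2}$, where $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products.

## Proof of Lemma 1

Applying the same kernel to two laws cannot increase their total variation distance, which gives (a). For (b), expand the square of the mixture's likelihood ratio. The product of the ratios for shifts $\psi$ and $\psi'$ has expectation $\exp(\psi^T\Sigma^{-1}\psi')$. □

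## Proof of Lemma 2

We write the second moment as a function of a Gram matrix, show that this function vanishes at the mean Gram matrix, and bound the fluctuation.

**Step 1: A formula.** Let $B'$ be an independent copy of $B$. Put $Y=[D_\pi A,\ D_BA,\ D_{B'}A]$ and $G=Y^TY$, so that $\|G\|\le3/64$. The laws $N_\pi,N_B,N_{B'}$ equal $N(Ym_i,I-Y\Pi_iY^T)$ for $i=0,1,2$, where $m_i,\Pi_i$ place $m,\Pi$ in block $i$.

Let $\Lambda_i(\epsilon)$ be their densities relative to $N(0,I)$. With $w=Y^T\epsilon$ and $H_i=\Pi_i(I-G\Pi_i)^{-1}$, the Woodbury identity gives

$$\log\Lambda_i=-\tfrac12\log\det(I-G\Pi_i)+m_i^Tw-\tfrac12m_i^TGm_i-\tfrac12(w-Gm_i)^TH_i(w-Gm_i).$$

Collect terms as $\log(\Lambda_1\Lambda_2/\Lambda_0)=h_0+h^Tw-\frac12w^TQw$, where $Q=H_1+H_2-H_0$. Under $\epsilon\sim N(0,I)$ we have $w\sim N(0,G)$, so

$$\Phi(G):=\log\mathbb E_\epsilon\frac{\Lambda_1\Lambda_2}{\Lambda_0}=h_0-\tfrac12\log\det(I+GQ)+\tfrac12h^T(I+GQ)^{-1}Gh.$$

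The quantity to be bounded is $1+\chi^2=\mathbb Ee^{\Phi(G)}$.

For every complex matrix with $\|G\|<1/8$, these formulas give $\|H_i\|\le8/7$, $\|GQ\|\le3/7$ and $|h_0|+\|h\|^2\le Cq$. Define the log-determinants by their power series. Then $\Phi$ is holomorphic on this ball and bounded there by $Cq$. By Cauchy's estimates, for $\|G\|\le1/16$,

$$|\Phi'(G)[M]|\le Cq\|M\|,\qquad|\Phi''(G)[M,M]|\le Cq\|M\|^2. \tag{4}$$

**Step 2: The value at $\bar G=\mathbb EG$.** Put $P=D_\pi A$ and $\tilde P=D_{\sqrt{\pi(1-\pi)}}A$. Then $\bar G=Y_*^TY_*$ with

$$Y_*=\begin{pmatrix}P&P&P\\0&\tilde P&0\\0&0&\tilde P\end{pmatrix}.$$

Evaluate $\Phi(\bar G)$ using $Y_*$ and a standard normal vector $(\epsilon^0,\epsilon^1,\epsilon^2)$. Here $\Lambda_0$ depends only on $\epsilon^0$, and $\Lambda_i$ depends only on $(\epsilon^0,\epsilon^i)$. All three laws have the same $\epsilon^0$-marginal, so $\mathbb E[\Lambda_i\mid\epsilon^0]=\Lambda_0$. Conditional independence gives $\mathbb E[\Lambda_1\Lambda_2/\Lambda_0]=\mathbb E\Lambda_0=1$. Thus $\Phi(\bar G)=0$.

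**Step 3: The fluctuation.** With $M=G-\bar G$, (4) gives

$$\Phi(G)\le\Phi'(\bar G)[M]+Cq\|M\|^2.$$

For unit vectors $u,u'\in\mathbb R^{3q}$, the form $u^TGu'$ is a sum of independent terms. Term $t$ is bounded in absolute value by $(\sum_i|A_t^Tu_i|)(\sum_i|A_t^Tu_i'|)$, where $A_t^T$ is row $t$ of $A$ and $u_i,u_i'$ are the three blocks. The squares of these bounds sum to at most $9\kappa^2$. By Hoeffding's lemma, $u^TMu'$ is $3\kappa$-sub-Gaussian.

By (4), $\Phi'(\bar G)$ has nuclear norm at most $Cq$. The linear term is therefore at most $Cq$ times a convex combination of such forms, and Jensen's inequality gives $\mathbb Ee^{2\Phi'(\bar G)[M]}\le e^{Cq^2\kappa^2}$.

A union bound over $1/4$-nets gives $\mathbb E\exp(c\|M\|^2/\kappa^2)\le C^q$. Since $q\kappa^2$ is small, Jensen's inequality yields $\mathbb E\exp(2Cq\|M\|^2)\le e^{C'q^2\kappa^2}$. The Cauchy–Schwarz inequality completes the proof. □

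## Proof of Lemma 3

Let $W_j$ be the rows of $W$ and let $\Gamma=W^TW/r$. Replace the signs $z_j$ by standard normals one at a time. The first three moments agree, so Taylor's theorem gives

$$|K(W)-\mathbb EF(N(0,\Gamma))|\le Cr^{-2}\sum_j\|W_j\|^4.$$

In this proof, constants may depend on $f,g$. Put $\varphi(u)=\mathbb EF(N(0,I+u(\Gamma-I)))$. Gaussian interpolation gives

$$\varphi'(u)=\tfrac12\sum_{i,j}(\Gamma-I)_{ij}\,\mathbb E\,\partial_{ij}F,\qquad|\varphi''(u)|\le C\|\Gamma-I\|^2.$$

At $u=0$, both $\varphi$ and each term of $\varphi'$ contain a factor $\mathbb Eg=0$ or $\mathbb Eg'=0$. Since $K$ is also bounded,

$$r|K(W)|\le Cr\min\{\|\Gamma-I\|^2,1\}+C\sum_jT_j,\qquad T_j=\min\{\|W_j\|^4/r,\ r\}.$$

Bernstein's inequality gives $\mathbb P(\|\Gamma-I\|>u)\le Ce^{-cru^2}$ for $u\le1$. Hence the first term has exponential tails, uniformly in $r$. The $T_j$ are independent and satisfy $T_j\le\|W_j\|^2$, so

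$$\mathbb Ee^{T_j/4}\le1+\frac1{4r}\mathbb E\big[\|W_j\|^4e^{\|W_j\|^2/4}\big]\le1+\frac Cr.$$

The Cauchy–Schwarz inequality combines the two bounds. □

## Proof of Lemma 4

Take $E=\frac1n\sum_t\mathbb E_x[(2p_t(x)-1)xx^T]$, which lies between $-2\delta I$ and $2\delta I$. The entries of $E'$ are averages of bounded martingale differences. Azuma's inequality gives (i), and $h^T\hat\Sigma h\ge\frac12\|h\|^2-\nu\|h\|_1^2$ gives (3).

If each $w_t$ is determined before $\epsilon_t$ is drawn, the exponential supermartingale gives

$$\mathbb P\Big(\sum_tw_t\epsilon_t\ge u,\ \sum_tw_t^2\le n\Big)\le e^{-u^2/(2n\sigma^2)}.$$

Apply this to $w_t=\pm a_tx_t(j)$. Apply it also to $w_t=a_tv^Tx_t$, with $v$ in a $1/2$-net of at most $5^s$ unit vectors supported on $S$. For these $v$, (i) ensures $\sum_tw_t^2\le n$. This proves (ii).

For $h=\tilde\beta-\beta$, the Lasso optimality condition gives $h^T\hat\Sigma h\le\sigma\nu(3\|h_S\|_1-\|h_{S^c}\|_1)$. Hence $\|h\|_1\le4\sqrt s\|h\|$, and (3) yields (iii). □

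## Proof of Theorem 1

**Part (a).** Take $\sigma=1$. Under the fair coin, consider $\beta=\theta e_j$ for $j\le d$, with $n\theta^2=\frac12\log d$. Each law has Kullback–Leibler divergence $n\theta^2/4$ from the law at $\beta=0$. Since $d\ge4$, Fano's inequality gives error probability at least $3/8$.

It remains to prove the claim at signal level $c\delta\sqrt{s/n}$, for $\delta>0$. The argument has four steps:

1. construct two planted models;
2. implement each by a policy;
3. shuffle the rows;
4. absorb the remaining difference into the other coefficients.

Let $\gamma>0$ be a small constant. We write $o(1)$ for quantities that vanish as $\gamma\to0$, uniformly in all other parameters.

**Step 1: Two planted models.** Put

$$r=s-1,\qquad z=(x(2),\dots,x(s)),\qquad b=\gamma\sqrt{r/n},\qquad\theta=\gamma\delta b.$$

Fix smooth even functions $\omega_0,\omega_1$, supported in $\{2\le|v|\le3\}$ and $\{|v|\le1\}$ respectively, each with mean one under $N(0,1)$. Draw $U_0,U_1$ independently from $N(0,I_r)$ and set $v_i=U_i^Tz/\sqrt r$. Define the following functions of $x$:

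$$\psi_0=2\theta x(1)\,\omega_0(v_0)\{1-\omega_1(v_1)\},\qquad\psi_1=-2\theta x(1)\{1-\omega_0(v_0)\},\qquad\mu_i=bv_i+\psi_i,$$

$$\Delta=\theta x(1)+\tfrac b2(v_0-v_1),\qquad\eta=-\theta x(1)\,\omega_0(v_0)\,\omega_1(v_1)/\Delta.$$

Set $\eta=0$ where its numerator vanishes. Elsewhere $|v_0-v_1|\ge1$, so $|\Delta|\ge b/4$. For small $\gamma$ we thus have $|\eta|\le\delta$ and $|\psi_i|\le C\theta\le b$. Direct substitution gives $\mu_0-\mu_1=2(1+\eta)\Delta$. By (2),

$$\pi\mu_0-\pi\mu_1=\Delta. \tag{5}$$

Let $Z$ have rows $z_t^T$, let $A$ have rows $\gamma a_tz_t^T/\sqrt n$, and let $A_e$ consist of the early rows of $A$. Put $\boldsymbol\mu_i=(a_t\mu_i(x_t))_t$.

The planted model $R_i$ first draws $U_0,U_1$, and then generates the design by the one-update rule with this $\eta$. If $\|A_e\|\le1/2$, it draws

$$\epsilon\sim N\big(D_B\boldsymbol\mu_i,\ I-D_BAA^TD_B\big).$$

Otherwise it draws $\epsilon\sim N(0,I)$. In both cases the late noise is fresh standard normal noise.

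Comparison with a Gaussian matrix and Chevet's inequality give

$$\mathbb E\|Z\|_{2\to p}\le C(n^{1/p}+\sqrt r)\le Cn^{1/p},\qquad p=2,4, \tag{6}$$

because $n\ge s^2$. In particular, $\mathbb P(\|A_e\|>1/2)=o(1)$.

**Step 2: Implementation.** We first show that the early rows of $R_i$ are close in law to rows with genuine $N(0,1)$ noise. If $\psi_i$ were deleted, the two laws would be equal. Indeed, $A_eU_i$ plus an independent $N(0,I-A_eA_e^T)$ vector is standard normal.

Now compare the joint laws of $U_i$ and the early rows, with and without $\psi_i$. Let $\boldsymbol\psi,\boldsymbol\psi'$ be the early vectors $(a_t\psi_i(x_t))_t$ for two independent copies $V,V'$ of $U_{1-i}$. Lemma 1(b) and the identity $(I-A_eA_e^T)^{-1}=I+A_e(I-A_e^TA_e)^{-1}A_e^T$ give

$$1+\chi^2\le o(1)+\mathbb E\Big[\mathbf 1_{\{\|A_e\|\le1/2\}}\exp\big(\boldsymbol\psi^T\boldsymbol\psi'+\|A_e^T\boldsymbol\psi\|^2+\|A_e^T\boldsymbol\psi'\|^2\big)\Big].$$

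The early signs $x_t(1)$ are independent of the rest of the early design. They enter neither $A_e$ nor $\boldsymbol\psi^T\boldsymbol\psi'$. Average over them first. With $\zeta\sim N(0,I_r)$, on $\{\|A_e\|\le1/2\}$,

$$\mathbb E_{\rm signs}e^{2\|A_e^T\boldsymbol\psi\|^2}=\mathbb E_\zeta\mathbb E_{\rm signs}e^{2\zeta^TA_e^T\boldsymbol\psi}\le\mathbb E_\zeta e^{C\theta^2\|\zeta\|^2}\le e^{Cr\theta^2}.$$

The same bound holds for $\boldsymbol\psi'$, and Cauchy–Schwarz combines the two.

Each early row with $a_t=1$ contributes $4\theta^2F(W^Tz_t/\sqrt r)$ to $\boldsymbol\psi^T\boldsymbol\psi'$. Here $W=[U_i,V,V']$ and $F$ is as in Lemma 3, with $(f,g)=(\omega_0^2,1-\omega_1)$ for $i=0$ and $(f,g)=(1,1-\omega_0)$ for $i=1$. Averaging over the independent $z_t$ gives

$$1+\chi^2\le o(1)+e^{Cr\theta^2+Cn\theta^4}\,\mathbb Ee^{4n\theta^2|K(W)|}=1+o(1).$$

The last step uses $r\theta^2\le\gamma^4$, $n\theta^4\le\gamma^8$ and $n\theta^2\le\gamma^4r$, together with Lemma 3 and Jensen's inequality.

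For $\alpha\in\mathbb R^r$, let $\beta^i=(i\theta,\alpha,0,\dots,0)$. Consider the policy that stores this fixed vector and computes the early residuals $y_t-a_tx_t^T\beta^i$. It draws $(U_0,U_1)$ from their conditional law under $R_i$, given the early design and residuals, and then uses $\eta$. When the true parameter is $\beta^i$, Lemma 1(a) shows that the whole experiment is within $o(1)$ of $R_i$ in total variation.

**Step 3: Shuffling.** Shuffle the rows of $R_i$, and condition on $U_0,U_1$ and all $(x_t,a_t)$. By (6), the event

$$\mathcal E=\big\{\|U_0\|,\|U_1\|\le\gamma^{-1/4}\sqrt r,\quad\|Z\|_{2\to p}\le\gamma^{-1/4}n^{1/p}\text{ for }p=2,4\big\}$$

has probability $1-o(1)$. On $\mathcal E$, the matrix $\bar A=[A,\boldsymbol\mu_i/\sqrt r]$ satisfies $\|\bar A\|_{2\to p}\le3\sqrt\gamma\,n^{1/p-1/2}$.

Apply Lemma 2 to $\bar A$, with $q=s$, $m=\sqrt r\,e_s$, and $\Pi$ the projection on the first $r$ coordinates. Then $q\kappa\le9\gamma$. Rows with $a_t=0$ vanish in $\bar A$, so their labels play no role. Up to $o(1)$ in total variation, the shuffled rewards on $\mathcal E$ therefore have conditional law

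$$N\big(X\beta^i+D_\pi\boldsymbol\mu_i,\ I-D_\pi AA^TD_\pi\big). \tag{7}$$

**Step 4: Absorbing the difference.** The conditioning variables have the same law for $i=0$ and $i=1$. By (5), the law (7) for $i=0$ at $\alpha$ equals the law (7) for $i=1$ at

$$\alpha+\gamma(U_0-U_1)/(2\sqrt n).$$

Draw $\alpha\sim N(0,\rho^2I_r)$ independently of everything else. As $\rho\to\infty$, the total variation cost of this shift vanishes, and so does $\mathbb P(\min_j|\alpha_j|<\theta)$.

Choose $\gamma$ small and then $\rho$ large. The two mixture laws of the multiset are then within $0.2$, and $\beta_{\min}\ge\theta$ with prior probability at least $0.99$. Coordinate 1 is significant in exactly one of the two mixtures. Hence some instance with $\beta_{\min}\ge\theta$ has error probability at least $0.4-0.01>1/3$. Finally, $\theta\ge\gamma^2\delta\sqrt{s/(2n)}$.

**Part (b).** Work on the event of Lemma 4 and put $e=\hat\beta_O-\beta$. From $(\hat\Sigma e)_S=\xi_S$ and (3), we get $\|e\|\le4\|\xi_S\|$. Since $n\ge Cs^2\log d$,

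$$\|(\hat\Sigma-I)e\|_\infty\le(2\delta+\nu\sqrt s)\|e\|\le C\theta_*.$$

For a large enough constant in $\lambda$, it follows that $\|e\|_\infty\le\lambda/2$. It also follows that the gradient $\hat\Sigma e-\xi$ of the loss at $\hat\beta_O$, which vanishes on $S$, is at most $\lambda/2$ in absolute value elsewhere. In particular, $|\hat\beta_{O,j}|\ge40\lambda$ on $S$.

Let $T_m=\{j:|\hat\beta^{[m]}_j-\hat\beta_{O,j}|\ge8\lambda\}$, so that $T_0=S$. The weights in (1) vanish on $S\setminus T_m$ and are at least $3\lambda/4$ outside $S\cup T_m$. For $h=\hat\beta^{[m+1]}-\hat\beta_O$, the optimality condition gives

$$h^T\hat\Sigma h\le\lambda\|h_{T_m}\|_1-\tfrac\lambda4\|h_{(S\cup T_m)^c}\|_1.$$

If $|T_m|\le s$, then $\|h\|_1\le5\sqrt{2s}\|h\|$, and (3) gives $\|h\|\le4\lambda\sqrt{|T_m|}$. Therefore $|T_{m+1}|\le|T_m|/4$. The set $T_m$ is empty at $m=\lfloor\log_4s\rfloor+1$, and the next step has $h=0$. □

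## Proof of Corollary 1

Take $\sigma=1$ and use the two experiments above. Let $X_1$ be the first column of $X$, and let $P$ project onto columns $2,\dots,s$. The statistic $\Xi=\frac2nX_1^T(I-P)y$ is order-blind. When $S=\{2,\dots,s\}$, the oracle estimator can solve a weighted Lasso with weights at most $\lambda$ only if $|\Xi|\le\lambda$.

Let $\Xi_i=\frac2nX_1^T(I-P)\epsilon$ in experiment $i$. The policies use rewards only through residuals. So for any $\beta$ with support $\{2,\dots,s\}$, storing $\beta$ in policy $i$ makes $\Xi$ have the law of $\Xi_i$.

In experiment 0, $\Xi=\Xi_0$. In experiment 1, (3) gives $\Xi\ge\Xi_1+\theta/4$ with probability at least $63/64$. The two laws of $\Xi$ are within $0.2$. For $\lambda<\theta/8$, therefore,

$$\mathbb P(\Xi_0>\lambda)+\mathbb P(\Xi_1<-\lambda)\ge1-0.2-\tfrac1{64}>\tfrac23.$$

One of the two policies has the required property. □

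## Proof of Theorem 2

Take $\sigma=1$. In each window, the policy uses a new block of covariates to imitate the effect it has committed to so far.

**Step 1: Construction.** Put $r=\lfloor(s-1)/L\rfloor\ge s/(2L)$. Choose disjoint blocks $I_1,\dots,I_L\subset\{2,\dots,d\}$, each of size $d'=\lfloor(d-1)/L\rfloor\ge d/(2L)$. Then $r^2/d'\le2d^{-1/3}$.

Let $V_\ell$ be uniform among the vectors with exactly $r$ nonzero entries, all in $I_\ell$ and equal to $\pm1$. Put $v_\ell=V_\ell^Tx/\sqrt r$. The Paley–Zygmund inequality gives $\mathbb P(|v_\ell|\ge1/2)\ge3/16$. Hence

$$\omega(v)=\mathbf 1\{|v|\ge1/2\}\big/\mathbb P(|v_1|\ge1/2)$$

is at most $16/3$, and $\mathbb E\omega(v_\ell)=1$. For a small constant $\gamma$ and $\kappa=\sqrt{8\log k}$, set

$$b_L=\sqrt{\frac{\gamma r\log d}n},\qquad b_{\ell-1}=\frac{\delta b_\ell}{16\kappa}\quad(2\le\ell\le L),\qquad b_0=\frac{\delta b_1}{16}.$$

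Let $h_0=b_0x(1)$ and $h_\ell=h_{\ell-1}+b_\ell v_\ell$. The linear function $h_L$ is $s$-sparse, and its first coefficient is $\theta:=b_0\ge\theta_L$. Define

$$\bar h_{\ell-1}=h_{\ell-1}\mathbf 1\{|h_{\ell-1}|\le\delta b_\ell/16\},\qquad\eta_\ell=-\frac{\bar h_{\ell-1}\,\omega(v_\ell)}{\bar h_{\ell-1}+b_\ell v_\ell},$$

$$\psi_\ell=2b_\ell v_\ell+2\bar h_{\ell-1}\{1-\omega(v_\ell)\},$$

with $\eta_\ell=0$ when $\omega(v_\ell)=0$. Then $|\eta_\ell|\le\delta$ and $|\psi_\ell|\le b_\ell(2|v_\ell|+1)$. With $\pi_\ell$ given by (2),

$$\pi_\ell\psi_\ell=\bar h_{\ell-1}+b_\ell v_\ell. \tag{8}$$

The planted model $R_\ell$ covers the first $\ell$ windows. It draws $V_1,\dots,V_\ell$ independently and generates the design of window $j$ by the one-update rule with $\eta_j$. Given these, the rewards are independent normals of variance one. In window $j$ their means are

$$a_t\{B_t\psi_j(x_t)+h_\ell(x_t)-h_j(x_t)\}.$$

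**Step 2: Implementation.** After the early rows of window $\ell$, the policy draws $V_\ell$ from its conditional law under $R_\ell$, given everything so far. It then uses $\eta_\ell$.

Compare two laws for the record up to that moment. The first is $R_\ell$ with $V_\ell$ integrated out. The second is $R_{\ell-1}$ followed by early rows of pure noise. Let $\chi_\ell^2$ be the $\chi^2$-divergence of the first from the second.

The late rows of window $\ell$ are pure noise under $R_\ell$. By Lemma 1(a) and induction, the experiment with $\beta=0$ is therefore within $\sum_\ell\chi_\ell$ of $R_L$ in total variation.

The two compared laws have the same design distribution, in which the coordinates in $I_\ell$ are independent of the rest of the design. Given $V_\ell$, their means in each row differ by $\mu\in\{0,b_\ell v_\ell,\psi_\ell\}$. Condition on $V_1,\dots,V_{\ell-1}$ and on all of the design except those coordinates. Then $\mu$ is a function of $v_\ell$ with mean zero and second moment at most $5b_\ell^2$.

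Let $\mu'$ use an independent copy $V_\ell'$, and let $J$ be the number of coordinates common to the two supports. The squared Walsh coefficients of $\mu$ depend only on their degree. For each degree $i\ge1$, a fraction $\binom Ji/\binom ri\le J/r$ of them involve only common coordinates. Cauchy–Schwarz gives

$$\mathbb E\mu\mu'\le5b_\ell^2J/r,$$

a form of the inequality of Dembo et al. [2001]. Since $v_\ell$ is sub-Gaussian and $b_\ell$ is small, $\mathbb Ee^{\mu\mu'}\le\exp(5b_\ell^2J/r+Cb_\ell^4)$.

The variable $J$ is hypergeometric. Comparison with sampling with replacement (Hoeffding [1963]) gives $\mathbb Ee^{uJ}\le\exp\{r^2(e^u-1)/d'\}$. Write $b_\ell^2=\gamma_\ell\,r\log d/n$, where $\gamma_\ell\le\gamma\le1/15$. Lemma 1(b) yields

$$1+\chi_\ell^2\le\exp\big\{Cnb_\ell^4+2d^{-1/3}(d^{5\gamma_\ell}-1)\big\}\le\exp(C\gamma_\ell^2+30\gamma_\ell).$$

Here we used $n\ge k^2$ and the convexity bound $d^{5\gamma_\ell}-1\le15\gamma_\ell d^{1/3}$. Since $\gamma_{\ell-1}\le\gamma_\ell/4$, we obtain $\sum_\ell\chi_\ell\le C\sqrt\gamma$.

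**Step 3: Shuffling.** Under $R_L$, condition on all the $V_\ell$ and shuffle each window. The rows become independent. In window $j$, the assignment probability is $(1+\eta_j)/2$, and the reward given $x$ and $a=1$ has law

$$\pi_jN(\psi_j+h_L-h_j,1)+(1-\pi_j)N(h_L-h_j,1).$$

By (8), its mean is $h_L-(h_{j-1}-\bar h_{j-1})$. By Lemma 1(b), its $\chi^2$-divergence from the unit-variance normal with that mean is

$$\mathbb Ee^{(B-\pi_j)(B'-\pi_j)\psi_j^2}-1\le\psi_j^4e^{\psi_j^2},$$

where $B,B'$ are independent Bernoulli$(\pi_j)$ variables.

Compare with the nonadaptive experiment that has the same assignment probabilities and reward function $h_L$. The squared Hellinger distance of one row is at most

$$Cb_L^4+\mathbb E(h_{j-1}-\bar h_{j-1})^2.$$

The last term is zero for $j=1$. For $j\ge2$, $h_{j-1}$ is a weighted sum of signs with variance at most $2b_{j-1}^2$, and it is truncated at $\kappa b_{j-1}$. The Cauchy–Schwarz and Hoeffding inequalities bound the term by $5b_{j-1}^2e^{-\kappa^2/8}\le5\gamma/n$.

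Summing over the rows gives $H^2\le C\gamma$. Average over the $V_\ell$, add the error from Step 2, and choose $\gamma$ so that the total $C\sqrt\gamma$ is at most $0.05$. □

## Proof of Theorem 3

**Lower bound.** An estimator with error below $\theta/2$ with probability $0.9$ would separate the two laws in Theorem 2 by $0.8$. Hence $\mathcal R_L\ge\theta_L/2$, which is also trivially true when $\delta=0$. Pinsker's inequality for $\beta=0$ and $\beta=\sigma e_1/\sqrt n$ under the fair coin gives $\mathcal R_L\ge\sigma/(2\sqrt n)$.

**Upper bound.** Give window $\ell\ge2$ the length $m_\ell=\lfloor n/(2\ell^2)\rfloor$, and give the remaining periods to window 1. Then $m_\ell\ge n/(4\ell^2)$ for all $\ell$. Let $G_\ell=\frac2{m_\ell}\sum a_tx_tx_t^T$, summed over window $\ell$, and let $\nu_\ell=C\sqrt{\log d/m_\ell}$.

Start from $q_1=e_1$. Obtain $q_{\ell+1}$ by soft-thresholding $(I-G_\ell)q_\ell$ at level $\nu_\ell\|q_\ell\|$. With the Lasso $\tilde\beta$ of Lemma 4, define the $L$-window estimator

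$$\hat\beta_1=\tilde\beta_1+\sum_{\ell=1}^L\frac2{m_\ell}\sum_{t\in\text{window }\ell}a_t(q_\ell^Tx_t)(y_t-x_t^T\tilde\beta).$$

As in Lemma 4, write $G_\ell=I+E_\ell+E_\ell'$ with $\|E_\ell\|\le2\delta$. The vector $q_\ell$ is determined before window $\ell$ begins. Each coordinate of $E_\ell'q_\ell$ is therefore an average of $C\|q_\ell\|$-sub-Gaussian martingale differences. With probability at least $1-d^{-3}$, we have $\|E_\ell'q_\ell\|_\infty\le\nu_\ell\|q_\ell\|$ for all $\ell$.

On this event, soft-thresholding gives $\|q_{\ell+1}\|\le\|E_\ell q_\ell\|\le2\delta\|q_\ell\|$. Let $u_\ell=(I-G_\ell)q_\ell-q_{\ell+1}$, so that $\|u_\ell\|_\infty\le2^{1-\ell}\nu_\ell$. Telescoping gives

$$\hat\beta_1-\beta_1=\Big(q_{L+1}+\sum_\ell u_\ell\Big)^T(\tilde\beta-\beta)+\sum_\ell\frac2{m_\ell}\sum_{t\in\text{window }\ell}a_t(q_\ell^Tx_t)\epsilon_t.$$

By Lemma 4(iii), the first term is at most $C\sigma\{(2\delta)^L\sqrt{k/n}+k/n\}$ in absolute value, and $k/n\le1/\sqrt n$.

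In the second term, insert the predictable indicators $\mathbf 1\{\|q_\ell\|\le2^{1-\ell}\}$, which equal one on the event above. The result is a martingale with variance at most $\sum_\ell4\sigma^24^{1-\ell}/m_\ell\le C\sigma^2/n$. Chebyshev's inequality bounds it by $C\sigma/\sqrt n$ with probability $0.95$. The total failure probability is at most $0.05+2d^{-3}<0.1$. □

## Reference

Ariu, K., Abe, K., and Proutière, A. Thresholded Lasso bandit. *ICML*, 2022.

Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 68(1), 2020.

Cai, T. T. and Guo, Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45(2), 2017.

Dembo, A., Kagan, A., and Shepp, L. A. Remarks on the maximum correlation coefficient. *Bernoulli*, 7(2), 2001.

Deshpande, Y., Javanmard, A., and Mehrabi, M. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association*, 2023.

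Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. Accurate inference for adaptive linear models. *ICML*, 2018.

Duan, C., Ma, W., Jiang, J., and Xia, D. Regret minimization and statistical inference in online decision making with high-dimensional covariates. arXiv:2411.06329, 2024.

Fan, J., Liu, H., Sun, Q., and Zhang, T. I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Annals of Statistics*, 46(2), 2018.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 2010.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

Lai, T. L. and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1), 1982.

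Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.

Liu, J. and Song, Y. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.

Robins, J. M. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.

Song, E. C., Cuff, P., and Poor, H. V. The likelihood encoder for lossy compression. *IEEE Transactions on Information Theory*, 62(4), 2016.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

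Wang, X., Wei, M. M., and Yao, T. Minimax concave penalized multi-armed bandit model with high-dimensional covariates. *ICML*, 2018, with supplementary material.

Zhang, C.-H. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38(2), 2010.

Zhang, C.-H. and Zhang, S. S. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76(1), 2014.

Zhang, T. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19(5B), 2013.
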